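# Deciding Boundedness And First-Order Rewriting Under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weak instance model, every stored fact is padded with invented values to form a tuple of one universal relation, and functional dependencies determine which of these values are equal. A database scheme is *bounded* when, on consistent databases, every tuple of every total projection follows from a constant number of facts. The question of testing boundedness goes back to Maier, Ullman and Vardi, and it was conjectured to be undecidable.

This paper shows that it is decidable. More generally, take any scheme, any functional dependencies and any union of typed, constant-free conjunctive queries. On consistent databases, either the query can be rewritten into a union of conjunctive queries over the stored predicates, or it is LOGSPACE-hard and has no first-order rewriting. We decide which case holds in elementary time. We then show that a scheme is bounded iff all its total projections are finite unions of projections of nested extension joins, and that this can be tested in 3EXPTIME.

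On the negative side, boundedness and first-order rewritability both become undecidable if a stored predicate may be copied into the universal relation by several inclusion dependencies instead of one.

## 1. Introduction

Query rewriting is well understood for many classes of tuple-generating dependencies (*tgds*), but much less so when tgds interact with equality constraints. Marnette [19] observed that a single functional dependency (*fd*) can prevent a finite rewriting when database values may be merged. Building on work in data exchange [20], he also proposed a heuristic that sometimes compiles fds into tgds. Such methods give sufficient conditions only. This paper asks whether one can *decide* the existence of a rewriting when fds act on invented values.

We consider the most basic setting in which they do. Each stored predicate $R$ comes with one tgd

$$R(\bar x)\to\exists\bar z,\ \mathsf W(\bar x,\bar z)\tag{1}$$

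that writes its arguments into some columns of a common predicate $\mathsf W$, and $\mathsf W$ is subject to arbitrary fds. Distinct constants denote distinct values, and a rewriting has to be correct on all consistent databases. This is the classical *weak instance model* [13, 18].

Recursion appears very quickly. Suppose that we store relations over $AB$ and $AC$, and that $A\to C$ and $B\to C$ hold. A $C$-value then travels along any path of $AB$-facts that alternately share their $A$-value and their $B$-value. No fixed number of facts accounts for all the certain $BC$-tuples. A scheme in which this phenomenon never occurs is called *bounded*. Three lines of work bear on this notion.

**Bounded Schemes.** Maier, Ullman and Vardi [17, 18] introduced boundedness and related it to evaluation in relational algebra. The later literature attributes to them the conjecture that boundedness is undecidable even for fds (see e.g. [5]). Boundedness has been proved for particular classes, including independent schemes [1, 22], independence-reducible schemes [5] and constant-time-maintainable schemes [11]; see also [4]. Sagiv [23] obtained a decidable criterion for lossless schemes with full tgds only. To our knowledge, the problem for arbitrary fds has remained open.

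**Datalog.** Boundedness of Datalog programs is undecidable [10]. It is decidable for monadic programs [7].

**Guarded Rules.** Boundedness and first-order rewritability are decidable for guarded and frontier-guarded rules [2, 3]. These results do not apply directly to fds. The equalities derived by the chase are binary relations closed under transitivity, and this recursion is neither monadic nor guarded.

Our main idea is that a bounded query cannot exploit this extra power. Any piece of chase that proves an equality between two rows can be repeated back and forth to form an arbitrarily long bridge. A bounded query cannot notice that a long bridge is broken in the middle. In turn, each half of a broken bridge affects the rest of the database only through the constants that it reveals about one row. The chase can therefore be replaced by a propagation of finitely many marks between pairs of rows.

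The lengthening of paths is inspired by Jónsson's representation of lattices by equivalence relations [15]. The subsequent pumping of minimal tree-shaped witnesses follows the pattern of [2, 7, 16].

### Structure and Main Contributions

Section 2 describes the chase in terms of *tables*. Throughout, a query is a union of typed, constant-free conjunctive queries.

**(1)** In Sections 3.1 to 3.3, we identify an obstruction to rewritability, called a *gap*. A query with a gap is LOGSPACE-hard. For a query without a gap, the chase can be replaced by the propagation of marks. This is the central step of the paper.

**(2)** In Sections 3.4 and 3.5, we deduce that boundedness and first-order rewritability coincide in the weak instance model, and that they are decidable in elementary time.

**(3)** In Section 4, we show that if all the total projections of a scheme are bounded, then they are all computed by nested extension joins. This gives a 3EXPTIME test for the boundedness of a scheme.

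**(4)** In Section 5, we show that boundedness and first-order rewritability are undecidable when several tgds of the form (1) are allowed for each stored predicate.

## 2. Preliminaries

**Schemes and Queries.** Let $U$ be a finite set of *columns* and let $F$ be a set of fds over $U$. We write $\mathrm{cl}(Y)$ for the closure of $Y\subseteq U$ under $F$, and call $Y$ *closed* when $\mathrm{cl}(Y)=Y$. An intersection of closed sets is closed.

A *database scheme* $\mathbf R$ is a set of non-empty subsets of $U$, each of which also serves as a stored predicate. Let $\Sigma$ consist of the tgd (1) for each $R\in\mathbf R$ and of the fds $F$ on $\mathsf W$. A *database* $D$ is a finite set of stored facts. It is *consistent* if $D\land\Sigma$ has a model in which distinct constants remain distinct.

A *query* $Q$ is a union of constant-free conjunctive queries over $\mathsf W$ that is *typed*, meaning that each variable occurs in one column only. We write $Q(D)$ for its certain answers. For $X\subseteq U$, the *total projection* $[X]$ is the one-atom query that returns the columns $X$.

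**Definition 1.** A query $Q$ is *$k$-bounded* if, for all consistent $D$, every $\bar c\in Q(D)$ belongs to $Q(D_0)$ for some $D_0\subseteq D$ with at most $k$ facts. It is *bounded* if it is $k$-bounded for some $k$. The scheme $\mathbf R$ is *bounded* if every $[X]$ is bounded. A *rewriting* of $Q$ is a query over the stored predicates that returns $Q(D)$ on all consistent $D$.

Counting chase steps instead of facts gives the same notion. Indeed, each fd step involves two facts, and the chase of $k$ facts takes at most $k|U|$ such steps.

We adopt two harmless conventions. First, different columns have disjoint sets of values, since neither $\Sigma$ nor $Q$ ever compares them. Second, $U$ contains a *dummy* column that occurs in no stored predicate and in no fd. Thus $\mathrm{cl}(R)\ne U$ for all $R\in\mathbf R$. We let $n=|U|\ge2$.

**Tables.** A *row* $t$ consists of a predicate $\mathrm{sch}(t)\in\mathbf R$ and a value $t[A]$ for *every* $A\in U$. A *table* is a finite set of rows. A value is *visible* in a table if it is $t[A]$ for some row $t$ and some $A\in\mathrm{sch}(t)$.

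We write $\mathrm{ag}(s,t)$ for the set of columns on which $s$ and $t$ agree. A table $T$ is *legal* if $\mathrm{ag}(s,t)$ is closed for all $s,t\in T$. Restricting each row $t$ to $\mathrm{sch}(t)$ gives a database $D(T)$. The consistent databases are exactly the databases $D(T)$ with $T$ legal. For legal $T$ we write $Q(T)$ for $Q(D(T))$.

A *homomorphism* of tables is a column-preserving map on values that sends every row to a row with the same predicate. Homomorphisms between legal tables preserve answers.

**Chase.** A *congruence* on $T$ is a symmetric map $e$ from pairs of rows to closed sets such that

$$e(s,s)=U,\qquad e(s,u)\cap e(u,t)\subseteq e(s,t),\qquad \mathrm{sch}(s)\cap\mathrm{sch}(t)\cap\mathrm{ag}(s,t)\subseteq e(s,t).$$

Let $\mathrm{der}_T$ be the least congruence. If $T$ is legal, then $\mathrm{ag}$ is a congruence, so $\mathrm{der}_T(s,t)\subseteq\mathrm{ag}(s,t)$. The columns *known* to $s$ are

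$$\mathrm{kn}_T(s)=\bigcup_{t\in T}\big(\mathrm{der}_T(s,t)\cap\mathrm{sch}(t)\big).$$

Chase $D(T)$ using one padded tuple for each row of a legal table $T$. The $A$-cells of $s$ and $t$ become equal exactly when $A\in\mathrm{der}_T(s,t)$. The $A$-cell of $s$ becomes a constant, namely $s[A]$, exactly when $A\in\mathrm{kn}_T(s)$.

A *marking* $V$ assigns to each row $t$ a set with $\mathrm{sch}(t)\subseteq V(t)\subseteq U$. Let $e$ map pairs of rows to sets of columns. A *match* of $\bar c$ under $(e,V)$ assigns rows $t_i$ to the atoms of one disjunct of $Q$ so that:

- if atoms $i$ and $j$ have the same variable in column $A$, then $A\in e(t_i,t_j)$;
- if atom $i$ has the $\ell$-th answer variable in column $A$, then $A\in V(t_i)$ and $t_i[A]=c_\ell$.

The chase computes certain answers [8, 13]. Hence $\bar c\in Q(T)$ iff $\bar c$ has a match under $(\mathrm{der}_T,\mathrm{kn}_T)$.

**Gluing.** All our tables are built with the following observation.

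**Lemma 1.** *Let $T_1,\dots,T_m$ be legal tables. Suppose that for all $i\ne j$ there are rows $p\in T_i$ and $q\in T_j$ such that $\mathrm{ag}(p,q)$ is closed and every value common to $T_i$ and $T_j$ occurs in both $p$ and $q$. Then $T_1\cup\dots\cup T_m$ is legal.*

*Proof.* For $x\in T_i$ and $y\in T_j$, we have $\mathrm{ag}(x,y)=\mathrm{ag}(x,p)\cap\mathrm{ag}(p,q)\cap\mathrm{ag}(q,y)$. ∎

A *segment* is a legal table $P$ with two designated rows $a$ and $b$, its *ends*, whose *label* $I=\mathrm{ag}(a,b)$ differs from $U$. Let $u$ and $v$ be tuples that agree exactly on $I$. We write $P[u,v]$ for a copy of $P$ in which the tuples of $a$ and $b$ are renamed to $u$ and $v$, and all other values are new. We identify a row with its tuple in this notation.

Given a legal table $T$, a family of *ports* is a set of tuples that pairwise agree exactly on $I$. Each port is either *old*, meaning that it is the tuple of a row of $T$, or *fresh*, meaning that its values outside $I$ are new. At least one port is old.

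Suppose that we add to $T$ copies of $P$ between ports, at most one for each pair of ports and none between two old ports. The result is legal by Lemma 1. Indeed, two pieces with a common port share only the values of that port, and any other two pieces share only the values in the columns $I$.

We write $P^m[u,v]$ for a chain of $m$ copies leading from $u$ to $v$ through fresh ports.

## 3. First-Order Rewriting

This section proves our main result.

**Theorem 1.** *From $U$, $F$, $\mathbf R$ and a query $Q$, one can compute a number $k$ such that exactly one of the following holds.*

- *(a) $Q$ is $k$-bounded, and it has a computable rewriting that is a union of conjunctive queries.*
- *(b) Evaluating $Q$ on consistent databases is LOGSPACE-hard under $\mathrm{AC}^0$ reductions. Moreover, $Q$ is not bounded and has no first-order rewriting.*

*Which case holds is decidable in elementary time.*

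The second half of (a) follows from the first. It suffices to take the union of the conjunctive queries that describe, up to isomorphism, the pairs $(D_0,\bar c)$ with $D_0$ consistent, $|D_0|\le k$ and $\bar c\in Q(D_0)$. This union is sound because homomorphisms between consistent databases preserve certain answers.

### 3.1 From Gaps To Hardness

**Definition 2.** A *gap* for $Q$ consists of a legal table $T$, rows $s,t\in T$, a tuple $\bar c$ of values of $T$, and a segment $P$ with label $\mathrm{ag}(s,t)$, such that for all $m\ge2$ and fresh ports $u,v$,

$$\bar c\in Q\big(T\cup P^m[s,t]\big)\qquad\text{and}\qquad \bar c\notin Q\big(T\cup P^m[s,u]\cup P^m[v,t]\big).$$

**Lemma 2.** *If $Q$ has a gap, then case (b) of Theorem 1 holds.*

*Proof.* Given permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,w\}$, with $m\ge2$, consider the problem of deciding whether applying them in order fixes $1$. This problem is LOGSPACE-complete under first-order reductions [6, 14]. For $w=2$ it is the parity problem, which is not in $\mathrm{AC}^0$ [9].

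Take ports $u_{i,j}$ for $0\le i\le m$ and $1\le j\le w$, where $u_{0,1}=s$, $u_{m,1}=t$ and the others are fresh. Add to $T$ the copies $P[u_{i-1,j},u_{i,\pi_i(j)}]$. The resulting table is legal. If values are reserved in advance for every possible copy, its database is computable in $\mathrm{AC}^0$.

The copies form $w$ chains. If $1$ is fixed, one of them is $P^m[s,t]$, so $\bar c$ is an answer. Otherwise, two of them have the form $P^m[s,u]$ and $P^m[v,t]$. All other chains map onto $P^m[s,u]$ by a homomorphism that fixes $T$, so $\bar c$ is not an answer.

Finally, a bounded query has a first-order rewriting, and first-order queries are in $\mathrm{AC}^0$. ∎

### 3.2 Profiles

A profile is a tuple $(R,K,I,K',R')$ with $R,R'\in\mathbf R$ and $K,I,K'\subseteq U$. It summarizes a piece of chase that makes an $R$-row and an $R'$-row agree on $I$. The sets $K$ and $K'$ record which values of these two rows the piece reveals. We use the abbreviation

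$$\langle R,K,I,K',R'\rangle=\big(R,\ K\cup(I\cap K'),\ I,\ K'\cup(I\cap K),\ R'\big).$$

The set of *profiles* is the least set closed under the following rules.

- **(base)** If $Y\subseteq R\cap R'$, then $\langle R,R,\mathrm{cl}(Y),R',R'\rangle$ is a profile.
- **(ser)** If $(R,K,I,L,R')$ and $(R',L',J,K',R'')$ are profiles, then so is $\big(R,\ K\cup(I\cap L'),\ I\cap J,\ K'\cup(J\cap L),\ R''\big)$.
- **(par)** If $(R,K,I,K',R')$ and $(R,L,J,L',R')$ are profiles, then so is $\langle R,K\cup L,\mathrm{cl}(I\cup J),K'\cup L',R'\rangle$.

This set is computable in exponential time. By induction, every profile $(R,K,I,K',R')$ has the following properties: $I$ is closed, $I\subseteq\mathrm{cl}(R)\cap\mathrm{cl}(R')$, $I\cap K=I\cap K'$, and the reverse $(R',K',I,K,R)$ is also a profile.

**Lemma 3.** *Every profile $(R,K,I,K',R')$ has a* witness*, that is, a segment $P$ whose ends $a,b$ have predicates $R,R'$ and satisfy:*

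1. *$\mathrm{ag}(a,b)=\mathrm{der}_P(a,b)=I$;*
2. *every value of $a$ that is visible in $P$ lies in a column of $K$, and every value of $b$ that is visible in $P$ lies in a column of $K'$.*

*Proof.* We follow the three rules, with their notation.

For (base), take two rows that agree exactly on $\mathrm{cl}(Y)$.

For (ser), glue the two witnesses along their common $R'$-row, keeping all other values apart. The result is legal by Lemma 1. Its outer ends agree exactly on $I\cap J$, and this agreement is derived by transitivity. A value of $a$ that is visible in the second witness is a value of the middle row, so its column is in $I\cap L'$. The argument for $b$ is symmetric.

For (par), start with rows $a,b$ that agree exactly on $H=\mathrm{cl}(I\cup J)$. Let $P_1$ be a witness of the first profile, and let $u,v$ be fresh ports for $I$. First add $P_1[v,b]$, and then add $P_1[a,u]$ and $P_1[v,u]$. Both steps preserve legality, and the three copies derive the agreement of $a$ and $b$ on $I$. Do the same for the second profile. Now $\mathrm{der}(a,b)\supseteq I\cup J$, so $\mathrm{der}(a,b)=H$.

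Consider a value of $a$ that is visible in one of the three copies of $P_1$.

- If it is visible in $P_1[a,u]$, its column is in $K$.
- If it is visible in $P_1[v,u]$, it is a value of $v$, so its column is again in $K$.
- If it is visible in $P_1[v,b]$, it is a value of $b$, so its column is in $H\cap K'$.

The second profile and the row $b$ are treated symmetrically. ∎

**Propagation.** Let $V$ be a marking of a table. A profile $(R,K,I,K',R')$ *fits* a pair of rows $(s,t)$ under $V$ when

$$\mathrm{sch}(s)=R,\quad \mathrm{sch}(t)=R',\quad K\subseteq V(s),\quad K'\subseteq V(t),\quad I\subseteq\mathrm{ag}(s,t).$$

The table is *not* required to contain a witness of the profile.

For $s\ne t$, let $\mathrm{lk}_V(s,t)$ be the closure of the union of $\mathrm{sch}(s)\cap\mathrm{sch}(t)\cap\mathrm{ag}(s,t)$ and the sets $I$ of all profiles that fit $(s,t)$. Let $\mathrm{lk}_V(s,s)=U$. The set $\mathrm{lk}_V(s,t)$ is symmetric in $s,t$, is monotone in $V$, and depends only on the two marked rows. For $s\ne t$ it is contained in $\mathrm{cl}(\mathrm{sch}(s))$. In a legal table it is contained in $\mathrm{ag}(s,t)$.

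We call $V$ *saturated* if $\mathrm{lk}_V(s,t)\cap V(t)\subseteq V(s)$ for all $s,t$. The least saturated marking $V_\infty$ is the limit of the sequence

$$V_0=\mathrm{sch},\qquad V_{j+1}(s)=\bigcup_t\big(\mathrm{lk}_{V_j}(s,t)\cap V_j(t)\big).$$

For any table $T$, let $Q^\sharp(T)$ be the set of tuples that have a match under $(\mathrm{lk}_{V_\infty},V_\infty)$. Homomorphisms preserve $Q^\sharp$, because a saturated marking pulls back to a saturated marking.

**Lemma 4.** *If $V$ is a saturated marking of a legal table $T$, then $\mathrm{der}_T\subseteq\mathrm{lk}_V$ and $\mathrm{kn}_T\subseteq V$. In particular, $Q(T)\subseteq Q^\sharp(T)$.*

*Proof.* Let $s\ne t$. By saturation, the (base) profile for $Y=\mathrm{sch}(s)\cap\mathrm{sch}(t)\cap\mathrm{ag}(s,t)$ fits $(s,t)$. Also by saturation, applying (par) to two profiles that fit $(s,t)$ gives a profile that fits $(s,t)$. Hence some profile that fits $(s,t)$ has $I=\mathrm{lk}_V(s,t)$.

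Given distinct rows $s,u,t$, take such profiles for $(s,u)$ and $(u,t)$, and apply (ser). The result fits $(s,t)$, because

$$I\cap L'\subseteq\mathrm{lk}_V(s,u)\cap V(u)\subseteq V(s),$$

and likewise $J\cap L\subseteq V(t)$. Therefore $\mathrm{lk}_V(s,u)\cap\mathrm{lk}_V(u,t)\subseteq\mathrm{lk}_V(s,t)$.

So $\mathrm{lk}_V$ is a congruence and contains $\mathrm{der}_T$. Saturation then gives $\mathrm{kn}_T\subseteq V$. ∎

### 3.3 From The Chase To Profiles

In general $Q^\sharp$ returns more tuples than $Q$. We now show that any difference between them produces a gap. The first step is to remove parts of a table that reveal nothing new.

**Lemma 5.** *Let $T\cup B$ be legal and let $s\in T$. Suppose that every value common to $B$ and $T$ is a value of $s$. Suppose also that every such value that is visible in $B$ lies in a column of $\mathrm{kn}_T(s)$. If $\bar c\in Q(T\cup B)$ consists of values of $T$, then $\bar c\in Q(T)$.*

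*Proof.* Let $h$ be the map on rows that is the identity on $T$ and sends $B\setminus T$ to $s$. We claim that $(x,y)\mapsto\mathrm{der}_T(h(x),h(y))$ is a congruence on $T\cup B$.

Only the last condition needs checking, and only for $x\in B\setminus T$ and $y\in T$. Let $A\in\mathrm{sch}(x)\cap\mathrm{sch}(y)\cap\mathrm{ag}(x,y)$. Then $y[A]=s[A]$ and $A\in\mathrm{kn}_T(s)$. So some $w\in T$ has $A\in\mathrm{der}_T(s,w)\cap\mathrm{sch}(w)$. The rows $w$ and $y$ display the same value in column $A$, so $A\in\mathrm{der}_T(w,y)$, and hence $A\in\mathrm{der}_T(s,y)$. This proves the claim, which gives

$$\mathrm{der}_{T\cup B}(x,y)\subseteq\mathrm{der}_T(h(x),h(y)).$$

Next, suppose that $A\in\mathrm{kn}_{T\cup B}(x)$ and that $x[A]$ is a value of $T$. Then $h(x)[A]=x[A]$. Choose $w$ with $A\in\mathrm{der}_{T\cup B}(x,w)\cap\mathrm{sch}(w)$. Whether or not $w\in T$, the hypotheses give $A\in\mathrm{kn}_T(h(w))$. By the displayed inclusion, $A\in\mathrm{kn}_T(h(x))$.

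Thus $h$ turns a match of $\bar c$ in $T\cup B$ into a match of $\bar c$ in $T$. ∎

**Theorem 2.** *If $Q$ has no gap, then $Q(T)=Q^\sharp(T)$ for all legal tables $T$.*

*Proof.* Consider a list of triples $(s_1,p_1,t_1),\dots,(s_N,p_N,t_N)$, where $s_i,t_i\in T$ and $p_i$ is a profile with middle component $I_i$. Let $\mathrm{der}^j$ be the least congruence on $T$ such that $I_i\subseteq\mathrm{der}^j(s_i,t_i)$ for all $i\le j$. Define $\mathrm{kn}^j$ from $\mathrm{der}^j$ in the same way as $\mathrm{kn}_T$ from $\mathrm{der}_T$.

The list is *valid* if each $p_j$ fits $(s_j,t_j)$ under $\mathrm{kn}^{j-1}$. It *yields* $\bar c$ if $\bar c$ has a match under $(\mathrm{der}^N,\mathrm{kn}^N)$. By Lemma 4, the theorem follows from the next two facts.

**Fact 1.** *Some valid list yields every tuple of $Q^\sharp(T)$.*

Take a valid list without repetitions that cannot be extended. Every profile that fits a pair under $\mathrm{kn}^N$ occurs in the list with that pair. Hence $\mathrm{lk}_{\mathrm{kn}^N}\subseteq\mathrm{der}^N$, and by transitivity $\mathrm{kn}^N$ is saturated. It follows that $V_\infty\subseteq\mathrm{kn}^N$ and $\mathrm{lk}_{V_\infty}\subseteq\mathrm{der}^N$.

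**Fact 2.** *If a valid list on a legal table $T$ yields $\bar c$, then $\bar c\in Q(T)$.*

We use induction on $N$, for all legal tables at once. The case $N=0$ is immediate. Otherwise, let the first triple be $(s,p,t)$, where $p=(R,K,I,K',R')$. Validity gives

$$K\subseteq\mathrm{kn}_T(s),\qquad K'\subseteq\mathrm{kn}_T(t),\qquad I\subseteq\mathrm{ag}(s,t).$$

Let $P$ be a witness of $p$. Since $I\cap K=I\cap K'$, applying (ser) to $p$ and its reverse gives the profile $(R,K,I,K,R)$. Let $Z$ be a witness of this profile.

Take a new $R$-row $s'$ that agrees with $t$ on $I$ and has new values elsewhere. Then $\mathrm{ag}(s,s')=I$. The tables

$$T'=T\cup P[s',t]\qquad\text{and}\qquad T_m=T'\cup Z^m[s,s']\quad(m\ge2)$$

are legal.

In $T_m$, the chain and the copy of $P$ derive the agreement of $s$ and $t$ on $I$. So the first triple is no longer needed. More precisely, for $j\ge1$, the congruence defined on $T_m$ by triples $2,\dots,j$ restricts to a congruence on $T$ that contains $\mathrm{der}^j$. Hence triples $2,\dots,N$ form a valid list on $T_m$ that yields $\bar c$. By induction, $\bar c\in Q(T_m)$ for all $m\ge2$.

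Since $(T',s,s',\bar c,Z)$ is not a gap, there is an $m$ such that

$$\bar c\in Q\big(T\cup B_1\cup B_2\big),\quad\text{where}\quad B_1=Z^m[s,u],\quad B_2=Z^m[v,s']\cup P[s',t].$$

The values that $B_2$ shares with $T\cup B_1$ are values of $t$. If such a value is visible in $P[s',t]$, its column is in $K'$. If it is visible in a copy of $Z$, it is a value of both ends of that copy, so its column is in $I\cap K\subseteq K'$. As $K'\subseteq\mathrm{kn}_T(t)$, Lemma 5 removes $B_2$.

Likewise, $B_1$ shares only values of $s$ with $T$, and those that are visible in $B_1$ lie in columns of $K\subseteq\mathrm{kn}_T(s)$. Lemma 5 removes $B_1$, and we obtain $\bar c\in Q(T)$. ∎

### 3.4 From Profiles To A Bound

The advantage of $Q^\sharp$ is that it is defined by conditions on a few marked rows at a time. Let $r\ge2$ be at least the number of atoms in each disjunct of $Q$.

**Types.** Let $\ell\ge r$, let $B$ be a table, and let $\bar d$ be a tuple of at most $2n$ distinguished values. The *$\ell$-trace* of a marking $V$ of $B$ is the set of isomorphism types of the structures $(B_0,V|_{B_0},\bar d)$, for $B_0\subseteq B$ with $|B_0|\le\ell$. The *$\ell$-type* of $(B,\bar d)$ is the set of the $\ell$-traces of all markings of $B$.

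The type records the equalities within $\bar d$. The number of $\ell$-types has a computable bound $\tau_\ell$, which is triply exponential in a polynomial of $\ell$, $n$ and $|\mathbf R|$.

**Lemma 6.** *Let $(B,\bar d)$ and $(B',\bar d)$ have the same $\ell$-type. Let $C$ be a table and $\bar c$ a tuple such that every value of $B$ or $B'$ that occurs in $C$ or $\bar c$ belongs to $\bar d$. Then*

$$\bar c\in Q^\sharp(C\cup B)\iff\bar c\in Q^\sharp(C\cup B').$$

*Moreover, any set of at most $\ell$ rows of $C\cup B'$ is isomorphic to a subset of $C\cup B$, by a map that fixes $\bar c$.*

*Proof.* Let $V$ be the least saturated marking of $C\cup B$. Choose a marking $V'$ of $B'$ with the same trace as $V|_B$. A row of $B'\cap C$ consists of values of $\bar d$, so it also belongs to $B$, with the same mark. Thus $V|_C$ and $V'$ combine into a marking $W$ of $C\cup B'$.

Take at most $\ell$ rows of $C\cup B'$. Those in $B'$ are isomorphic, with their marks, to rows of $B$, by a map that fixes $\bar d$. Extending this map by the identity on the values of $C$ and $\bar c$ keeps it injective. This proves the last statement, even for marked rows.

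Saturation is a condition on pairs of rows, so $W$ is saturated. If $\bar c\in Q^\sharp(C\cup B')$, then $\bar c$ has a match under $(\mathrm{lk}_W,W)$. This match uses at most $r$ rows, so it transfers to $(\mathrm{lk}_V,V)$. The converse is symmetric. ∎

**Forests.** A *forest for $\bar c$* starts from a legal set of at most $r$ rows, called *roots*, that contains all the values of $\bar c$. It grows by giving a *child* to an existing row. The child agrees with its parent on a closed set other than $U$ and has new values elsewhere. Each row has at most $n$ children.

Forests are legal by Lemma 1. The subtree of a row $x$ shares only values of $x$ with the rest of the forest and with $\bar c$.

**Lemma 7.** *Let $T$ be legal and $\bar c\in Q^\sharp(T)$. There is a forest $E$ for $\bar c$ such that $\bar c\in Q^\sharp(E)$ and $E$ maps to $T$ by a homomorphism that fixes $\bar c$.*

*Proof.* Each row of $E$ will carry a pair $(s,j)$, where $s\in T$ and $j$ is a stage of the sequence $V_j$ on $T$. The roots are the rows $s$ of a match of $\bar c$. Each carries $(s,j_0)$, where $V_{j_0}=V_\infty$.

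Suppose that $x$ carries $(s,j)$. For each $A\in V_j(s)\setminus\mathrm{sch}(s)$, let $i<j$ be such that $A\in V_{i+1}(s)\setminus V_i(s)$. Choose $t\ne s$ with $A\in\mathrm{lk}_{V_i}(s,t)\cap V_i(t)$. Give $x$ a child $y$ that has predicate $\mathrm{sch}(t)$, agrees with $x$ exactly on $\mathrm{lk}_{V_i}(s,t)$, and carries $(t,i)$.

Stages decrease, so $E$ is finite. Sending each row to the row that it carries defines the required homomorphism.

Let $W$ be a saturated marking of $E$. We show by induction on $j$ that $V_j(s)\subseteq W(x)$ whenever $x$ carries $(s,j)$. We use an inner induction on $i$. Suppose that $i<j$ and $V_i(s)\subseteq W(x)$, and let $y$ be the child created for some $A\in V_{i+1}(s)\setminus V_i(s)$. The outer induction gives $V_i(t)\subseteq W(y)$. Everything that contributes to $\mathrm{lk}_{V_i}(s,t)$ then contributes to $\mathrm{lk}_W(x,y)$. Hence $A\in\mathrm{lk}_W(x,y)\cap W(y)\subseteq W(x)$.

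So $W$ contains $V_\infty$ on the roots, and the original match is a match in $E$. ∎

By Ramsey's theorem, we can compute $N$ such that every colouring of the pairs of an $N$-element set with $\tau_r$ colours has a monochromatic subset of size $5$. Let $k=r\cdot n^N$, and consider the following property.

> **(∗)** For all legal $T$ and all $\bar c\in Q^\sharp(T)$, there is $T_0\subseteq T$ with $|T_0|\le k$ and $\bar c\in Q(T_0)$.

**Lemma 8.** *If $Q$ has no gap, then (∗) holds.*

*Proof.* Given $T$ and $\bar c$, let $E$ be a forest as in Lemma 7 with the fewest rows. By Theorem 2, $\bar c\in Q(E)$. If every branch of $E$ has fewer than $N$ rows, then $|E|\le k$, and we let $T_0$ be the image of $E$. We show that a branch with $N$ rows would produce a gap.

For $x$ above $y$ on this branch, let $E(x,y)$ be the subtree of $x$ without the proper descendants of $y$. It is a segment with ends $x$ and $y$. It shares only values of its ends with the rest of $E$ and with $\bar c$. Colour the pair $\{x,y\}$ by the $r$-type of $E(x,y)$, with the tuples of $x$ and $y$ distinguished.

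Let $x_1,\dots,x_5$ be monochromatic, listed from top to bottom. These rows pairwise agree on the same closed set $I\ne U$. Let $P=E(x_1,x_2)$. Let $T^*$ be obtained from $E$ by removing all rows of $E(x_1,x_5)$ other than its ends.

By Lemma 6, a copy of one segment $E(x_i,x_j)$ can be replaced by a copy of another between the same ports, without affecting whether $\bar c$ is returned by $Q^\sharp$. Consider two consecutive copies of $P$ in a chain. Replacing the second by $E(x_2,x_3)$ turns the pair into a copy of $E(x_1,x_3)$, which can be replaced by a single copy of $P$. Repeating this, a whole chain $P^m$ can be replaced by any one segment $E(x_i,x_j)$.

Consequently, $Q^\sharp$ treats $\bar c$ in the same way on $T^*\cup P^m[x_1,x_5]$ as on $T^*\cup E(x_1,x_5)=E$. It also treats $\bar c$ in the same way on $T^*\cup P^m[x_1,u]\cup P^m[v,x_5]$ as on

$$E'=T^*\cup E(x_1,x_2)\cup E(x_4,x_5).$$

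The table $E'$ is a forest for $\bar c$, in which $x_4$ becomes a child of $x_2$. It is a subset of $E$ that omits $x_3$. By minimality, $\bar c\notin Q^\sharp(E')$.

Since $Q=Q^\sharp$ on legal tables, $(T^*,x_1,x_5,\bar c,P)$ is a gap, which is a contradiction. ∎

### 3.5 The Decision Procedure

**Lemma 9.** *Property (∗) is decidable in elementary time.*

*Proof.* Suppose that (∗) fails for $T$ and $\bar c$. It then fails for the forest given by Lemma 7, since homomorphisms preserve answers. Take a forest $E$ for $\bar c$ on which it fails, with the fewest rows.

Suppose that a branch of $E$ contains a non-root row $x$ above a row $y$ such that their subtrees have the same $k$-type, with the tuples of $x$ and $y$ respectively distinguished. Replace the subtree of $x$ by a copy of the subtree of $y$, renaming the tuple of $y$ to that of $x$. This gives a smaller forest. By Lemma 6 with $\ell=k$, the tuple $\bar c$ is still returned by $Q^\sharp$, and it is still not an answer of $Q$ on any set of at most $k$ rows. This contradicts minimality.

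So every branch of $E$ has at most $\tau_k+1$ rows. It suffices to inspect all forests of this height, up to isomorphism. The numbers $N$, $k$ and $\tau_k$ are elementary in the input, and so is this search. ∎

*Proof of Theorem 1.* If $Q$ has a gap, then (b) holds by Lemma 2. Otherwise (∗) holds by Lemma 8. Property (∗) implies (a), because $Q(T)\subseteq Q^\sharp(T)$ by Lemma 4. The two cases exclude each other. Hence (a) holds exactly when (∗) holds, and Lemma 9 decides this. ∎

**Corollary 1.** *It is decidable whether a database scheme is bounded with respect to a set of fds.*

## 4. Bounded Schemes

When *all* total projections are bounded, much more can be said. The following expressions generalize the extension joins of Honeyman [12] by allowing nesting on both sides.

**Definition 3.** Each $R\in\mathbf R$ is an *extension join* with columns $R$. If $E$ and $E'$ are extension joins with columns $K$ and $K'$, and $Y\subseteq K\cap K'$, then $E\bowtie\pi_{\mathrm{cl}(Y)\cap K'}(E')$ is an extension join with columns $K\cup(\mathrm{cl}(Y)\cap K')$.

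**Theorem 3.** *A scheme $\mathbf R$ is bounded with respect to $F$ iff every total projection has a rewriting that is a finite (possibly empty) union of projections of extension joins. This property is decidable in 3EXPTIME.*

### 4.1 From Boundedness To Extension Joins

An *extension step* on a marked legal table chooses rows $s,t$ and a set $Y\subseteq V(s)\cap V(t)\cap\mathrm{ag}(s,t)$. It adds $\mathrm{cl}(Y)\cap V(t)$ to $V(s)$. Let $\mathrm{ext}_T$ be the marking reached from $\mathrm{sch}$ by applying such steps until nothing changes. Clearly $\mathrm{ext}_T\subseteq\mathrm{kn}_T$.

The *attainable* pairs form the least set that contains every $(R,R)$ and is closed under the following rule. If $(R,K)$ and $(R',K')$ are attainable and $Y\subseteq K\cap K'$, then $(R,K\cup(\mathrm{cl}(Y)\cap K'))$ is attainable. Every pair $(\mathrm{sch}(t),\mathrm{ext}_T(t))$ is attainable.

Every attainable pair $(R,K)$ has a *realization*. This is a legal table with a distinguished $R$-row $a$ such that $a$ knows all columns of $K$ and no other value of $a$ is visible. For $(R,R)$ we take one row. For the inductive rule, we unite two realizations so that their distinguished rows agree exactly on $\mathrm{cl}(Y)$ and no other value is shared. In the realizations built this way, no other row has the dummy value of $a$.

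Consider the following condition, which can be checked in exponential time.

> **(E)** Let $(R,K)$ and $(R',K')$ be attainable. Let $\{s,t\}$ be a legal table of two rows, with predicates $R,R'$ and marks $V(s)=K$, $V(t)=K'$. Then
> $$\mathrm{lk}_V(s,t)\cap K'\subseteq K\cup\mathrm{cl}\big(K\cap K'\cap\mathrm{ag}(s,t)\big).$$

**Lemma 10.** *If $\mathbf R$ is bounded, then (E) holds. If (E) holds, then $\mathrm{kn}_T=\mathrm{ext}_T$ for all legal $T$.*

*Proof.* For the second statement, (E) implies that $\mathrm{ext}_T$ is saturated. Lemma 4 then gives $\mathrm{kn}_T\subseteq\mathrm{ext}_T$.

For the first statement, take $s,t$ as in (E) and let $A\in(\mathrm{lk}_V(s,t)\cap K')\setminus K$. Put

$$H=\mathrm{cl}\big(K\cap K'\cap\mathrm{ag}(s,t)\big),\qquad X=K\cup\{A\}.$$

We must show that $A\in H$.

Let $B$ and $B'$ be realizations of the two pairs, with distinguished rows $s$ and $t$ and all other values new. They have no common row, and $T=B\cup B'$ is legal. By Lemma 4, the least saturated marking of $T$ contains $K$ at $s$ and $K'$ at $t$. By saturation it contains $X$ at $s$, so $s[X]\in[X]^\sharp(T)$.

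The query $[X]$ is bounded, so it has no gap. By Theorem 2, some row $x$ satisfies $x[X]=s[X]$ and $X\subseteq\mathrm{kn}_T(x)$.

The map that equals $U$ within $B$ and within $B'$, and equals $H$ between them, is a congruence. So every agreement derived between $B$ and $B'$ lies in $H$. There are two cases.

- Suppose that $x\in B$. The value $s[A]$ is not visible in $B$, so $x$ learns it from a row of $B'$. Hence $A\in H$.
- Suppose that $x\in B'$. Then $K\subseteq\mathrm{ag}(s,t)$. Take any $C\in K$. If $x$ learns its $C$-value from a row of $B$, then $C\in H$. If it learns this value from a row of $B'$, then $C\in K'$, and again $C\in H$. Thus $R\subseteq K\subseteq H$, and $A\in\mathrm{lk}_V(s,t)\subseteq\mathrm{cl}(R)\subseteq H$. ∎

*Proof of the equivalence in Theorem 3.* A finite union of projections of extension joins is a union of conjunctive queries, so it is bounded.

Conversely, let all total projections be $k$-bounded. By induction, every tuple of an extension join with columns $K$, evaluated on $D(T)$, has the form $t[K]$ with $K\subseteq\mathrm{ext}_T(t)$. It therefore belongs to $[K](T)$.

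Every answer of $[X]$ is already an answer on a table $T_0$ of at most $k$ rows. By Lemma 10, it has the form $t[X]$ with $X\subseteq\mathrm{ext}_{T_0}(t)$. The marking $\mathrm{ext}_{T_0}$ is reached in at most $kn$ steps, and each step corresponds to one join. So $[X]$ is the union of the projections on $X$ of all extension joins of depth at most $kn$ whose columns include $X$. ∎

**Example.** The equivalence fails for a single query, which is why Section 3 needs profiles. Take the scheme $\{GMB,\ MNO,\ HNB\}$ with the fds

$$M\to A,\quad N\to AC,\quad AB\to C,\quad MC\to G,\quad NB\to H,\quad G\to MB,\quad H\to NB.$$

We claim that $[GHO]=\pi_{GHO}(GMB\bowtie MNO\bowtie HNB)$.

Given three joining facts, the chase makes all three agree on $A$, and then on $C$. The $MNO$-row then learns $G$, then $B$, then $H$. Conversely, only $MNO$-rows know $O$. If such a row also knows $G$ and $H$, the last two fds force it to join with a $GMB$-fact and an $HNB$-fact that have the same $B$-value.

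So $[GHO]$ is bounded. However, no extension step adds anything on three joining facts.

### 4.2 From Extension Joins To Guarded Rules

We use the following result of Barceló, Berger, Lutz and Pieris [2, Theorems 1 and 9]. The input is a set of database predicates, a $0$-ary goal, and a set of *guarded* tgds, meaning that each body has an atom containing all its variables. One can decide in 2EXPTIME whether there is a $k$ such that every database entailing the goal has a subset of at most $k$ facts that entails it. Their theorems are phrased in terms of first-order rewritability, which they show to be equivalent.

*Proof of the complexity bound in Theorem 3.* First test (E), and reject if it fails. Otherwise $\mathrm{kn}_T=\mathrm{ext}_T$ for all legal $T$.

Represent a row with predicate $R$ by a fact $\hat R(\bar x)$ of arity $n$. Write $\mathsf K_{R,Y}(\bar x)$ for the conjunction of $\hat R(\bar x)$ and the atoms $\mathsf{Know}_{R,B}(\bar x)$ for $B\in Y$. For each $X$, consider the following guarded program, whose database predicates are $\mathsf{Ans}$ and the $\hat R$:

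$$\begin{array}{ll}
\hat R(\bar x)\to\mathsf{Know}_{R,A}(\bar x) & (A\in R)\\
\mathsf K_{R,Y\cup\{A\}}(\bar x)\to\mathsf{Offer}_{Y,A}(\bar x[\mathrm{cl}(Y)]) & (A\in\mathrm{cl}(Y))\\
\mathsf K_{R,Y}(\bar x),\ \mathsf{Offer}_{Y,A}(\bar x[\mathrm{cl}(Y)])\to\mathsf{Know}_{R,A}(\bar x) & (A\in\mathrm{cl}(Y))\\
\mathsf K_{R,X}(\bar x),\ \mathsf{Ans}(\bar x[X])\to\mathsf{Goal}.
\end{array}$$

On a legal table $T$ together with a fact $\mathsf{Ans}(\bar c)$, the program computes $\mathrm{ext}_T$. It derives $\mathsf{Goal}$ iff $\bar c\in[X](T)$. So if the program is bounded, then $[X]$ is bounded.

Conversely, unfolding a proof of $\mathsf{Goal}$ gives one $\mathsf{Ans}$ fact and a tree of rows in which each child shares a closed set of columns with its parent. This is a legal table. Every database that entails $\mathsf{Goal}$ contains a homomorphic image of such an unfolding. So if $[X]$ is bounded, then the program is bounded.

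There are exponentially many programs to test, each of exponential size. This gives 3EXPTIME. ∎

## 5. Several Tgds Per Predicate

We now allow several tgds of the form (1) for each stored predicate. Each of them copies distinct arguments into distinct columns of $\mathsf W$, so it is an inclusion dependency. The remaining arguments may be dropped, and the same constant may now reach several columns. Definition 1 is unchanged.

**Theorem 4.** *With several inclusion dependencies per stored predicate and fds on $\mathsf W$, it is undecidable whether a total projection is bounded. It is also undecidable whether it has a first-order rewriting.*

*Proof.* As in [10], we arrange that a long derivation either follows a machine faithfully or can be shortened.

**The machine.** Take a deterministic two-counter machine with initial state $q_0$, started with zero counters. Its halting problem is undecidable [21]. A transition keeps, increments, decrements or zero-tests each counter. A decrement is enabled only on a positive counter, and a zero-test only on a zero counter.

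By inserting idle steps, we ensure that every transition changes the state and that the counters change at most at every second step. We add a third counter, the *clock*, which every transition increments. Finally, we add a state $\mathit{out}$. Every other state gets an *exit* transition to $\mathit{out}$, which only increments the clock.

**The constraints.** The stored predicates are $\mathsf{Init}(i,z)$ and, for each transition $\delta$, a predicate $S_\delta(i,z,\bar c,\bar c\,')$. Here $\bar c$ and $\bar c\,'$ are triples, $i$ is an identifier, and $z$ plays the role of zero.

Copying tuples of arguments into a private group of columns, with an fd on that group, imposes this fd on all the copied tuples. In this way we impose the following conditions.

1. The argument $i$ is a key of each stored predicate.
2. If $\delta$ keeps counter $j$, then $c'_j=c_j$. If $\delta$ zero-tests it, then $c'_j=c_j=z$. An equality $x=y$ is imposed by copying $(i,x)$ and $(i,y)$ into the same two columns.
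3. The relations $\mathit{succ}$ and $\mathit{pred}$ are partial functions. Here $\mathit{succ}$ contains $(c_j,c'_j)$ for every increment and $(c'_j,c_j)$ for every decrement. The relation $\mathit{pred}$ is the converse of $\mathit{succ}$, together with $(z,z)$ for every fact $\mathsf{Init}(i,z)$.

Some tgds copy $z$ into several columns at once. This is shorthand for extra arguments that are forced to equal $z$ as in item 2.

**The query.** Add a column $Z$, a column $I_\delta$ for each transition, and, for each state $q$, a triple of columns $C^q$ and a column $M_q$. Add the fds $ZC^q\to M_q$. For each $\delta$ leading from $q$ to $q'$, add the fd $I_\delta M_q\to M_{q'}$. The remaining tgds create the following tuples, with invented values in all other columns:

| Fact | Tuple |
|---|---|
| $\mathsf{Init}(i,z)$ | $Z=z,\ C^{q_0}=(z,z,z),\ M_{q_0}=z$ |
| $S_\delta(i,z,\bar c,\bar c\,')$ | $I_\delta=i,\ Z=z,\ C^q=\bar c,\ C^{q'}=\bar c\,'$ |
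| $S_\delta(i,z,\bar c,\bar c\,')$ | $I_\delta=i,\ M_q=z,\ M_{q'}=z$ |

View a fact $S_\delta(i,z,\bar c,\bar c\,')$ as an edge from $(q,z,\bar c)$ to $(q',z,\bar c\,')$. Call a node *reached* if a path leads to it from $(q_0,z,(z,z,z))$, where $D$ contains a fact $\mathsf{Init}(i,z)$.

Assume conditions 1 to 3. The chase gives one common $M_q$-value to all tuples with $Z=z$ and $C^q=\bar c$. The fd $I_\delta M_q\to M_{q'}$ applies only to the two tuples created by one fact, and only once the $M_q$-value of its source has become $z$. So the value attached to a node becomes $z$ if the node is reached, and otherwise remains a null private to that node.

Hence $D$ is consistent iff conditions 1 to 3 hold. The query $Q=[Z\,C^{\mathit{out}}M_{\mathit{out}}]$ returns $(z,\bar c,z)$ exactly for the reached nodes $(\mathit{out},z,\bar c)$.

**If the machine halts, then $Q$ is bounded.** Fix a consistent database and a fact $\mathsf{Init}(i,z)$. Let $e_0=z$, and let $e_{v+1}=\mathit{succ}(e_v)$ when this is defined. As long as a path from the initial node uses only enabled transitions, a counter with true value $v$ holds $e_v$.

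Suppose that some path uses a transition that is not enabled, and consider the first one.

- It may zero-test a counter with value $v>0$. Then $e_v=z$. Applying $\mathit{pred}$ repeatedly gives $e_1=z$.
- It may decrement a counter with value $0$. The new value is $\mathit{pred}(z)=z$, and its successor is $z$.

In both cases $\mathit{succ}(z)=\mathit{pred}(z)=z$. All counters in all reached nodes with this $z$ then equal $z$. So shortest paths are no longer than the number of states.

If no such path exists, every path follows the finite run of the machine, possibly ending with an exit. In either case, every answer follows from boundedly many facts.

**If the machine does not halt, then $Q$ has no first-order rewriting.** We reduce from parity. Given bits $b_1,\dots,b_m$, let $z=0$ and store one $\mathsf{Init}$ fact and the first $m$ steps of the run, using natural numbers as constants.

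During the first $2m$ steps, the two original counters never exceed $m$. For larger clock values, use constants $(j,\epsilon)$ with $\epsilon\in\{0,1\}$, and identify $(m,0)$ with $m$. For $1\le j\le m$ and each $\epsilon$, store step $m+j$ of the run with the clock moving from $(m+j-1,\epsilon)$ to $(m+j,\epsilon\oplus b_j)$. Finally, store an exit from the last configuration, with the clock moving from $(2m,0)$ to $(2m+1,0)$. Give all facts distinct identifiers.

This database is consistent, and the presence of each fact depends on at most one bit. The target of the exit is reached iff the bits have even parity. By [9], $Q$ has no first-order rewriting.

A bounded query has a first-order rewriting, as in Section 3. So each of the two properties holds exactly when the machine halts. ∎

## 6. Conclusion and Future Work

**Decidability.** In the weak instance model with fds, a typed query is either rewritable into a union of conjunctive queries or LOGSPACE-hard, and an algorithm tells which. For this model, the search for better rewriting heuristics can thus be replaced by a complete procedure. Theorem 4 shows that no such procedure exists for arbitrary source-to-target inclusion dependencies with target fds. It remains to be seen whether our method also decides when consistency itself is first-order definable.

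**Complexity.** We have proved no lower bound for the decidable problems, and we do not claim that our upper bounds are optimal. The bound $k$ of Section 3 is especially generous. Condition (E) needs only exponential time, so the main cost of testing a scheme lies in the boundedness of extension joins. Determining the exact complexity of that problem is the natural next step.
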